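# Sharp Thresholds for Nonconvex αBB Underestimators on Shifted Periodic Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch and bound method of Maranas and Floudas minimizes a function of $K$ torsion angles by adding a quadratic term whose weight $\alpha$ is large enough to make every subproblem convex. It is shown that a fixed fraction of this weight suffices when $K$ is large and the origin of the angles is chosen at random. Let the objective be periodic and $C^2$, with Hessian bounded below by $-2aI$, and let the tolerance $\epsilon$ be such that $\log(a/\epsilon)$ is subexponential in $K$. An $\epsilon$-global minimum is then found with probability exponentially close to one for any fixed ratio $\alpha/a$ above $7/9$, whichever stationary points the local solver returns. For projected gradient descent the ratio falls to $2/3$ from a corner of the box and to $1/3$ from its center. All three constants are sharp over this class of functions at small tolerances, the first for an unfavorable choice of local minimizers. A list of $O(\log(Ka/\epsilon))$ shifts makes the guarantee deterministic, and this order is optimal for $\epsilon\le aK^{-6}$. The worst-case number of iterations decreases by a factor exponential in $K$.

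**Keywords:** Torsion Angles, αBB, Nonconvex Lower Bounding, Shifted Partitions, Sharp Thresholds

## 1. Introduction

When its bond lengths and bond angles are held fixed, an acyclic molecule has a potential energy $V$ that is a periodic function of its torsion angles. Maranas and Floudas [12] minimized this function globally by the method now called αBB. On each box $[t^L,t^U]$ of a bisection tree they minimize

$$\mathcal L(t)=V(t)+\alpha\sum_{k=1}^K (t_k^L-t_k)(t_k^U-t_k)$$

with a local solver. If the Hessian of $V$ is at least $-2aI$ and $\alpha\ge a$, then $\mathcal L$ is convex and the value returned is a lower bound.

The cost of the method grows with $\alpha$, and much later work has tightened the relaxation. It includes interval Hessian bounds [1, 7], other perturbation terms [2], transformations of the objective [10] and cubic underestimators [11]. These methods aim at bounds that are valid on every box. Optimistic optimization [13] and quasi branch and bound [6] ask for validity only on boxes that contain a global minimizer, but they still allow for the least favorable position of the minimizer in its box.

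An experiment in [12] points in another direction. For pseudoethane the authors estimated that convexity requires $\alpha\approx9.04$. To obtain repeated trials, they solved the problem on $[\sigma,\sigma+2\pi]$ for 100 random values of $\sigma$. Every trial succeeded with $\alpha=5$, and 75% succeeded with $\alpha=1$. If the shift $\sigma$ is regarded as part of the algorithm, it is natural to ask how much of $\alpha$ is really needed. To our knowledge this question has not been studied.

For large $K$ the answer is a sharp threshold $\theta_c$ for the ratio $\theta=\alpha/a$, and it depends on the local solver (Table 1). Above the threshold, a random shift succeeds with high probability on each $V$ (Theorem 1), and a short list of shifts succeeds on all $V$ (Theorem 2), provided $\log(a/\epsilon)$ is not too large. Below the threshold, some $V$ defeats the algorithm at small tolerances with probability tending to one (Theorem 4). With a single fixed shift no ratio $\theta<1$ is safe (Theorem 5). The counterexamples are smooth periodic functions, not molecular potentials.

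*Table 1. Thresholds, and the guaranteed worst-case saving as $\theta\downarrow\theta_c$ (Theorem 3).*

| Local solver | $\theta_c$ | Iterations divided by about |
|---|---|---|
| any stationary point | $7/9$ | $2^{2K/21}$ |
| descent from a corner | $2/3$ | $2^{K/6}$ |
| descent from the center | $1/3$ | $2^{2K/3}$ |

Several of the tools are borrowed. Randomly shifted dissections come from geometric approximation [3], as does their replacement by a few fixed shifts [5]. The fact that a random offset makes a rounding error uniform is the principle of dithering [15]. Property 2 adapts the standard three-point argument for gradient methods [4]. Polynomials with limited independence are from [9], and hiding a narrow well from an algorithm is classical [14].

## 2. Problem Discussion

The question considered is the following:

*"If the initial box is shifted at random, how small can $\alpha/a$ be made before the algorithm loses the global minimum?"*

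The setting is as follows.

1. The objective belongs to the class $\mathcal V(a)$ of $C^2$ functions on $\mathbb R^K$ that are $2\pi$-periodic in each variable and satisfy $\nabla^2V\succeq-2aI$, where $a>0$. The potentials of [12] lie in such a class when no two interacting atoms can coincide. The minimum is $V^*$, and a point is *$\epsilon$-optimal* if its value is at most $V^*+\epsilon$.
2. The parameter is $\alpha=\theta a$ with $0<\theta<1$.
3. The initial box is $\sigma+[0,2\pi]^K$, and its sides are bisected in cyclic order. At depth $n=jK+i$, with $0\le i<K$, the half-widths are $h_k=\pi2^{-j-1}$ for $k\le i$ and $h_k=\pi2^{-j}$ for $k>i$.

For a box $B$ with center $c$ and half-diagonal $r=(\sum_k h_k^2)^{1/2}$, the lower bounding function is

$$\mathcal L_B(t)=V(t)+\alpha(|t-c|^2-r^2).$$

The local solver returns a point $x_B\in B$, and $\ell_B=\mathcal L_B(x_B)$ is used as if it were a lower bound. Two kinds of solver are treated.

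**(S)** The solver returns any stationary point, meaning that $\nabla\mathcal L_B(x_B)\cdot(t-x_B)\ge0$ for all $t\in B$. Every local minimizer qualifies.

**(D)** The solver starts at $x_0=c+s(h_1,\dots,h_K)$ for a fixed $s\in[0,1]$ and takes projected gradient steps. That is, $x_{j+1}$ minimizes

$$q_j(t)=\mathcal L_B(x_j)+\nabla\mathcal L_B(x_j)\cdot(t-x_j)+\frac{|t-x_j|^2}{2\eta_j}$$

over $B$, with step length $\eta_j>0$ such that $\mathcal L_B(x_{j+1})\le q_j(x_{j+1})$. Once the step lengths sum to at least $T$, the solver may stop, or continue by any method that does not increase $\mathcal L_B$.

For $u\in[-1,1]$, let $\chi(u)=(1+|u|)^2$ in case (S) and $\chi(u)=(u-s)^2$ in case (D). The mean $\mu$ of $\chi$ over $[-1,1]$ is $7/3$ and $s^2+1/3$ respectively. Define

$$\theta_c=\frac{\mu}{\mu+2/3}=\begin{cases}7/9&\text{in case (S)},\\[2pt] \dfrac{1+3s^2}{3+3s^2}&\text{in case (D)}.\end{cases}$$

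Modulo $2\pi$, a point $y$ lies in exactly one half-open box $B_n(y)$ of depth $n$. Its *relative position* in that box is

$$u_k=\frac{y_k-c_k}{h_k}=2\left\{\frac{y_k-\sigma_k}{2h_k}\right\}-1,\qquad k=1,\dots,K,\tag{1}$$

where $\{\cdot\}$ is the fractional part. Finally, $J$ denotes the least positive integer with $a\pi^2K4^{-J}\le\epsilon$.

## 3. Nonconvex Lower Bounding Function of V

Since $\nabla^2\mathcal L_B\succeq-2(a-\alpha)I$, all $x,y\in B$ satisfy

$$\mathcal L_B(x)+\nabla\mathcal L_B(x)\cdot(y-x)\le\mathcal L_B(y)+(a-\alpha)|y-x|^2.\tag{2}$$

**Property 1:** *In case (S), $\ell_B\le\mathcal L_B(y)+(a-\alpha)|y-x_B|^2$ for every $y\in B$.*

**Proof:** Take $x=x_B$ in (2). The gradient term is nonnegative. □

**Property 2:** *In case (D), $\ell_B\le\mathcal L_B(y)+\left(a-\alpha+\frac1{2T}\right)|y-x_0|^2$ for every $y\in B$.*

**Proof:** The values $\mathcal L_B(x_j)$ do not increase, because $q_j(x_{j+1})\le q_j(x_j)=\mathcal L_B(x_j)$. Let $D_j=|y-x_j|^2$. The strong convexity of $q_j$ and (2) give

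$$\mathcal L_B(x_{j+1})\le q_j(y)-\frac{D_{j+1}}{2\eta_j}\le\mathcal L_B(y)+(a-\alpha)D_j+\frac{D_j-D_{j+1}}{2\eta_j}.$$

Suppose that the claimed inequality fails. Since $\mathcal L_B(x_{j+1})\ge\ell_B$, we then have $D_{j+1}<D_j-\eta_jD_0/T$ whenever $D_j\le D_0$. By induction this holds at every step. Hence $D_j$ is negative once the step lengths sum to at least $T$, which is impossible. □

From here to the end of Section 5 it is assumed that

$$\theta=\theta_c+\delta<1,\qquad\delta>0,\qquad\text{and }T\ge\frac1{a\delta}\text{ in case (D)}.\tag{3}$$

With $u$ as in (1) and $w_k=h_k^2/r^2$, define

$$\varphi(u_k)=\left(1-\theta+\tfrac\delta2\right)\chi(u_k)-\theta(1-u_k^2),\qquad S_n(y,\sigma)=\sum_{k=1}^Kw_k\,\varphi(u_k).$$

**Property 3:** *If $y$ is a global minimizer of $V$ and $B=B_n(y)$, then $\ell_B\le V^*+ar^2S_n(y,\sigma)$.*

**Proof:** We have $\mathcal L_B(y)=V^*-\alpha\sum_kh_k^2(1-u_k^2)$. The squared distances in Properties 1 and 2 are at most $\sum_kh_k^2\chi(u_k)$, and $1/(2T)\le a\delta/2$. □

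**Remark:** The quadratic term lowers $\mathcal L_B$ at the minimizer by an amount that vanishes only at the corners. This reserve pays for the error of the local solver. The quantity $S_n$ compares the two, and it does not depend on $V$.

**Property 4:** *If $y-\sigma$ is uniform modulo $2\pi$, then $\Pr(S_n>-\delta/3)\le e^{-\delta^2K/30}$ for every $n$.*

**Proof:** Since $\theta_c\ge1/3$ and $0\le\chi\le4$, the range of $\varphi$ lies in an interval of length $4-3\theta_c-\delta\le3$. The Lipschitz constant of $\varphi$ is at most $\frac23\cdot4+2<5$. Its mean is

$$\bar\varphi=\mu-\theta\left(\mu+\tfrac23\right)+\tfrac{\delta\mu}2=-\delta\left(\tfrac\mu2+\tfrac23\right)\le-\tfrac{5\delta}6.$$

Rescale the $h_k^2$ so that each is 1 or 4, and let $A$ be their average. Then $h_k^4=5h_k^2-4$, and $5A-4\le25A^2/16$. Therefore

$$\sum_kw_k^2\le\frac{25}{16K}.\tag{4}$$

By (1), the $u_k$ are independent and uniform on $[-1,1)$. Hoeffding's inequality [8] states that a sum of independent variables with ranges of lengths $l_k$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum l_k^2)$. With $t=\delta/2$ and $l_k=3w_k$, the bound is at most $\exp(-8\delta^2K/225)$. □

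## 4. Steps of the Global Optimization Algorithm

The algorithm is that of [12], with the upper bound updated as soon as a new point is found.

**STEP 1 - Initialization.** Set $U=V(t^0)$, where $t^0=(\pi,\dots,\pi)$. The current box is $\sigma+[0,2\pi]^K$, and the set of stored boxes is empty.

**STEP 2 - Partitioning.** Bisect the current box along its first longest side.

**STEP 3 - Local Solution.** For each half $B$, obtain $x_B$ and $\ell_B$, set $U\leftarrow\min(U,V(x_B))$, and store $B$.

**STEP 4 - Fathoming and Selection.** Discard every stored box with $\ell_B\ge U-\epsilon$. If none remains, return a point at which the value $U$ was found. Otherwise remove the stored box with the least $\ell_B$, make it current, and go to Step 2.

An *iteration* is one execution of Step 2. A run *fails* if the point returned is not $\epsilon$-optimal.

## 5. Proof of Convergence to the Global Minimum

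**Definition 1:** A shift $\sigma$ is *safe* for $y$ if $S_n(y,\sigma)\le0$ for $1\le n\le KJ$.

**Property 5:** *Every run terminates, and no box deeper than $KJ$ is created. If $\sigma$ is safe for a global minimizer, the run does not fail.*

**Proof:** After Step 3 we have $\ell_B\ge V(x_B)-\alpha r^2\ge U-\alpha r^2$. Thus a box with $\alpha r^2\le\epsilon$ is discarded at once, and this applies to every box of depth $KJ$.

Let $\sigma$ be safe for the minimizer $y$. The deepest box $B=B_n(y)$ that is created is never bisected, so it is discarded. At that moment $U\le\ell_B+\epsilon\le V^*+\epsilon$, by Property 3. □

**Theorem 1:** *Assume (3). For every $V\in\mathcal V(a)$, a run with $\sigma$ uniform on $[0,2\pi)^K$ fails with probability at most $KJ\,e^{-\delta^2K/30}$.*

**Proof:** Fix a global minimizer, apply Property 4 at each of the $KJ$ depths, and use Property 5. □

**Remark:** Safety depends only on $y$ and $\sigma$, so in case (S) the solver may be an adversary that knows both. For the same reason, each box may use its own scalar curvature bound $0<a_B\le a$, with $\alpha=\theta a_B$ and $T\ge1/(a_B\delta)$. The saving can therefore be combined with any rigorous method for computing a scalar $\alpha$.

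The randomness can be removed by running the algorithm from several shifts and keeping the best point. Call a list of shifts *universal* if this yields an $\epsilon$-optimal point for every $V\in\mathcal V(a)$.

**Theorem 2:** *Assume (3).*

*(i) If $KJ\le e^{\delta^2K/60}$, there is a universal list of $m=\lceil42(J+b)/\delta^2\rceil$ shifts, where $b=\lceil\log_2(30/\delta)\rceil$.*

*(ii) If $800J\le\delta^4K$ and $p$ is a prime with $K<p\le2K$, then the $p^4$ shifts*

$$\sigma_k=\frac{2\pi}{p}\left[(z_0+z_1k+z_2k^2+z_3k^3)\bmod p\right],\qquad z_0,\dots,z_3\in\{0,\dots,p-1\},$$

*form a universal list.*

**Proof:** By Property 5, it suffices that every $y$ has a safe shift in the list.

(i) Divide $[0,2\pi)^K$ into $2^{K(J+b)}$ half-open cells of side $2\pi2^{-J-b}$. Draw $\sigma$ uniformly from their lower corners. At each depth $n\le KJ$, a cell $Q$ lies in a single box. On $Q$ each $u_k$ varies by at most $2^{1-b}\le\delta/15$, so $S_n$ varies by at most $\delta/3$.

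If $\sigma$ is unsafe for some point of $Q$, then for some $n$ we have $S_n(y',\sigma)>-\delta/3$ for all $y'\in Q$. Take $y'$ uniform in $Q$ and independent of $\sigma$. Then $y'-\sigma$ is uniform modulo $2\pi$. By Property 4, $\sigma$ is unsafe for some point of $Q$ with probability at most $KJe^{-\delta^2K/30}\le e^{-\delta^2K/60}$.

For $m$ independent shifts, the probability that this happens to all of them for some cell is at most

$$2^{K(J+b)}e^{-m\delta^2K/60}<1.$$

(ii) Fix $y$ and $n$, and draw $\sigma$ uniformly from the list. By polynomial interpolation, any four of the $\sigma_k$ are independent and uniform on the multiples of $2\pi/p$. Multiplication by a power of two permutes the residues modulo $p$. Hence, by (1), $u_k$ is uniform on $p$ points, one in each of the $p$ equal subintervals of $[-1,1)$. As $p>K\ge30/\delta$,

$$\mathbb E S_n\le\bar\varphi+10/p\le-\delta/2.$$

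The variables $X_k=w_k(\varphi(u_k)-\mathbb E\varphi(u_k))$ satisfy $|X_k|\le3w_k$ and $\mathbb EX_k^2\le9w_k^2/4$. Four-wise independence gives

$$\mathbb E\Big(\sum_kX_k\Big)^4=\sum_k\mathbb EX_k^4+3\sum_{k\ne l}\mathbb EX_k^2\,\mathbb EX_l^2\le\frac{81}4\Big(\sum_kw_k^2\Big)^2.$$

By (4) and Markov's inequality, $\Pr(S_n>0)<800/(\delta^4K^2)$. The sum over the $KJ$ depths is less than one. □

## 6. Bounds on the Total Number of Iterations

Let $r_n$ be the half-diagonal at depth $n$, and let $n(\alpha)$ be the least $n\ge1$ with $\alpha r_n^2\le\epsilon$.

**Theorem 3:** *Let $\epsilon<a\pi^2K/4$ and $1/3\le\theta<1$. For some $V\in\mathcal V(a)$ whose least Hessian eigenvalue is exactly $-2a$, the convex algorithm with $\alpha=a$ takes $2^{n(a)}-1$ iterations for every $\sigma$. With $\alpha=\theta a$, every run on every $V\in\mathcal V(a)$ takes fewer than $2^{n(a)-\nu}$ iterations, where*

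$$\nu=\left\lfloor\frac{1-\theta}{3\theta}\,K\right\rfloor.$$

**Proof:** Take $V=2al^{-2}\cos(lt_1)$, with the integer $l$ so large that the oscillation of $V$ is less than $ar_{n(a)-1}^2-\epsilon$. Every box of depth $n<n(a)$ then satisfies

$$\min_B\mathcal L_B\le V(c)-ar_n^2<U-\epsilon,$$

so it is bisected. This proves the first claim.

By the proof of Property 5, a run with parameter $\alpha$ takes at most $2^{n(\alpha)}-1$ iterations. Let $n=n(a)$, which exceeds $K$. The last $\nu$ bisections leading to depth $n$ act on $\nu$ distinct coordinates, and these have the $\nu$ smallest half-widths at that depth. Undoing them gives

$$r_{n-\nu}^2\le(1+3\nu/K)\,r_n^2\le r_n^2/\theta.$$

Hence $n(\theta a)\le n(a)-\nu$. □

**Remark:** When $J$ is polynomial in $K$, so is the length of the lists in Theorem 2. The deterministic algorithm therefore keeps the exponential saving. Its count is still exponential in $K$, and no optimality among all methods is claimed.

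## 7. Examples

The examples of this section show that the thresholds, and the order of the list length, cannot be improved. In case (D) the solver must be restricted, since otherwise it could continue with a global search.

**Definition 2:** A solver of type (D) is *local* if:

- it is deterministic, and learns about $V$ only from values and derivatives at points of $B$ that it visits, the returned point included;
- it visits at most $e^K$ points whenever $\|\nabla^2V\|\le aK^4$;
- it returns $x_0$ if $\nabla\mathcal L_B(x_0)=0$ and $\nabla^2\mathcal L_B(x_0)\succ0$.

For fixed $aT$ and large $K$, projected gradient descent with step halving from $\eta=1/a$ is local, since it visits $O(K^4\log K)$ points on such $V$.

Below, the solver in case (D) is any local one. In case (S), failure means failure for a suitable choice of local minimizers.

### 7.1. A barrier that does not depend on the shift

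The difficulty is that one function must trap the solver for almost all positions of the box. Fix $\tau\in(0,1]$ and $M\in(0,4]$, and put $\kappa=K^{-2}$. For $u\in[-1,1]^K$, let $g=(s,\dots,s)$ in case (D) and $g=-\operatorname{sign}u$ in case (S), and let $d=g-u$. Call $u$ *admissible* if

$$|d|^2\ge(M+2\tau)K,\qquad\theta\,(|d|^2+K-|u|^2)\le(M-\tau)K,\qquad2\kappa\le|u_k|\le1-2\kappa\ \text{ for all }k.\tag{5}$$

**Property 6:** *For $K$ large in terms of $\tau$, there is a smooth function $F\ge0$ on $\mathbb R^K$ such that:*

*(i) $\nabla^2F\succeq-2I$, $\|\nabla^2F\|\le K^4$, and $F(v)=0$ unless $\tau\sqrt K/16<|v|<9\sqrt K$.*

*(ii) Let $B$ be a cube with center $c$ and half-width $h$, in which a point $z$ has an admissible relative position, and let $x=c+hg$. If the objective equals $ah^2F((t-z)/h)$ near $x$, then $\mathcal L_B(x)>0$, and $\mathcal L_B(t)=\mathcal L_B(x)+\alpha|t-x|^2$ near $x$.*

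**Proof:** Let $E$ be the shell $\sqrt{(M+\tau)K}\le|\xi|\le3\sqrt K$. In case (S), keep only its points with all $|\xi_k|\ge1$. Put $G(\xi)=(s,\dots,s)$ in case (D) and $G(\xi)=\operatorname{sign}\xi$ in case (S), so that $|G|\le\sqrt K$. Define

$$F_0(v)=\max_{\xi\in E}\left[MK-2\theta\,G(\xi)\cdot v-|v-\xi|^2\right].$$

The function $F_0+|v|^2$ is convex, being a maximum of affine functions.

We have $F_0(v)\le-\tau K+8\sqrt K|v|$, so $F_0\le0$ for $|v|\le\tau\sqrt K/8$. For $|v|=\lambda\sqrt K$ with $\lambda\ge8$, we have $F_0(v)\le(4+2\lambda-(\lambda-3)^2)K<0$. It follows that $\max(F_0,0)$ is Lipschitz with constant $24\sqrt K$.

For $v\in E$ the maximum is attained at $\xi=v$. This is clear in case (D). In case (S), a coordinate in which $\xi$ and $v$ have opposite signs changes the bracket by at most $4|v_k|-(|v_k|+1)^2\le0$, and no other coordinate increases it. Thus

$$F_0(v)=MK-2\theta\,G(v)\cdot v\qquad(v\in E).$$

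Let $u$ be admissible. Then $|d|\le2\sqrt K$, and in case (S) we have $|d_k|=1+|u_k|$ and $\operatorname{sign}d=g$. By (5), for large $K$ the ball of radius $2\kappa$ about $d$ lies in $E$, and $G=g$ on it. The identity $2g\cdot d+K-|g|^2=|d|^2+K-|u|^2$ and (5) give

$$MK-2\theta\,g\cdot d+\theta(|g|^2-K)\ge\tau K.\tag{6}$$

In particular $F_0(d)\ge\tau K$, so $F_0$ is positive and affine on that ball.

Let $F$ be the convolution of $\max(F_0,0)$ with a product of $K$ copies of a fixed smooth even density, rescaled to $[-\kappa/\sqrt K,\kappa/\sqrt K]$. This kernel is supported in the ball of radius $\kappa$, and its derivatives in unit directions have $L^1$ norm $O(K/\kappa)$. Hence $\|\nabla^2F\|=O(K^{7/2})$. Convolution preserves the convexity of $\max(F_0,0)+|v|^2$, and (i) follows.

Near $d$ we still have $F(v)=MK-2\theta g\cdot v$. Since $x-z=hd$, the objective is affine near $x$, with gradient $-2\alpha hg=-2\alpha(x-c)$. This gives the form of $\mathcal L_B$ stated in (ii). Finally, $\mathcal L_B(x)$ is $ah^2$ times the left side of (6). □

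**Remark:** In case (D) the point $x$ is the starting point, so a local solver returns it. In case (S) it is the corner farthest from $z$, and it is a strict local minimizer. In both cases the last condition in (5) places the ball of radius $\kappa h$ about $z$ in the interior of $B$.

### 7.2. A well behind the barrier

Let $W\in\mathcal V(a)$ be nonnegative, with $\|\nabla^2W\|\le aK^4$ and $W(t^0)=0$. Suppose that $W$ vanishes on a closed ball $Z$ with center $z$ and radius $\rho<\pi$, and that no periodic copy of $Z$ contains $t^0$. In case (S), fix a local minimizer for $W$ in every box.

Call $\sigma$ *misleading* if some box $B$ of depth between 1 and $\bar n$ contains a copy of $Z$ in its interior and has $\ell_B\ge0$ for the objective $W$.

**Property 7:** *Let $\epsilon<a\rho^2/1200$, and let $\sigma$ have any distribution. There is a $V\in\mathcal V(a)$ on which the run fails with probability at least*

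$$\Pr(\sigma\text{ is misleading})-\bar n\,(e/10)^K.$$

**Proof:** The function $\psi(v)=\max(1-|v|^2,0)^3$ is $C^2$ and satisfies $\nabla^2\psi\preceq6I$. Let $\Delta=a\rho^2/1200$. For $|y-z|\le\rho/2$, obtain $V_y$ by subtracting from $W$ the periodic extension of the well $\Delta\,\psi(20(t-y)/\rho)$. The well is supported in the interior of $Z$, so $V_y\in\mathcal V(a)$ and $\min V_y=-\Delta$.

Fix a misleading $\sigma$. In the run on $W$ we have $U=0$ throughout, so $B$ is never bisected. Among the boxes that are created, only $B$ and its ancestors can meet the well. In these boxes the solver visits at most $\bar ne^K$ points, which do not depend on $y$. In case (S) we count only the chosen minimizers.

Draw $y$ uniformly from its ball. Each of these points lies in the support of the well with probability at most $10^{-K}$. If none does, then $V_y=W$ near all of them. The run on $V_y$ then coincides with the run on $W$, and in case (S) the chosen points are still local minimizers. This run returns the value $0>\min V_y+\epsilon$. Averaging over $\sigma$ and $y$ gives one $y$ with the stated failure probability. □

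### 7.3. A random shift below the threshold

**Theorem 4:** *Fix $0<\theta<\theta_c$, and in case (D) let the solver be local. For all large $K$ and every $\epsilon\le10^{-5}aK^{-5}$, there is a $V\in\mathcal V(a)$ on which a run with uniform $\sigma$ fails with probability $1-O(1/K)$.*

**Proof:** Take $\tau=(\theta_c-\theta)/5$ and $M=\mu-3\tau$. Let $h=\pi2^{-j}$, with $j$ the least integer such that $9\sqrt K\,h\le\pi$. Then $h>\pi/(18\sqrt K)$. Let $W$ be the periodic extension of $ah^2F(t/h)$, and take $z=0$, $\rho=\kappa h$ and $\bar n=Kj$.

The relative position $u$ of $z$ at depth $Kj$ is uniform on $[-1,1)^K$, and

$$\mathbb E\,d_k^2=\mu=M+3\tau,\qquad\theta\,\mathbb E(d_k^2+1-u_k^2)=\mu-5\tau\left(\mu+\tfrac23\right)\le M-2\tau.$$

By Chebyshev's inequality, the first two conditions of (5) hold with probability $1-O(1/K)$. The third fails with probability at most $4\kappa K=4/K$.

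In case (S), choose the point $x$ of Property 6 in each cube of half-width $h$ in which a copy of $z$ is admissible. In every other box choose a global minimizer of $\mathcal L_B$.

By Property 6, $\sigma$ is misleading whenever $u$ is admissible. Since $a\rho^2/1200>10^{-5}aK^{-5}$, Property 7 applies. □

**Remark:** At $\epsilon=10^{-5}aK^{-5}$ we have $J=O(\log K)$. As $K\to\infty$, Theorems 1 and 4 therefore show that the worst-case failure probability tends to 0 for $\theta>\theta_c$ and to 1 for $\theta<\theta_c$.

### 7.4. Too few shifts

**Theorem 5:** *Fix $0<\theta<1$, and in case (D) let the solver be local. There is an integer $b=b(\theta)$ for which the following holds when $K$ is large. Given any $m\le e^{K/2}$ shifts and any $\epsilon\le10^{-5}aK^{-5}4^{-bm}$, there is a $V\in\mathcal V(a)$ on which all $m$ runs fail.*

**Proof:** Use the function $F$ of case (D). In case (S) take $s=0$; the trap is then the center of the box, which is a strict local minimizer. Let $\tau=(1-\theta)/15$ and $M=(1+s)^2-10\tau$.

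Every $u\in[-1+\tau,-1+2\tau]^K$ is admissible for large $K$. Indeed,

$$|d|^2/K\ge(1+s)^2-8\tau,\qquad\theta(|d|^2+K-|u|^2)/K\le\theta(1+s)^2+4\tau\le(1+s)^2-11\tau.$$

Choose $b$ with $2^{-b}\le\tau/150$. With $h$ and $j$ as in Theorem 4, put $h^{(i)}=h2^{-bi}$. Consider the cubes of half-width $h^{(i)}$ for the $i$-th shift. In each coordinate, the points with relative position in $[-1+\tau,-1+2\tau]$ form intervals of length $\tau h^{(i)}$ that recur with period $2h^{(i)}$. Every interval of length $\tau h^{(i-1)}\ge150h^{(i)}$ contains one of them. Nested intervals therefore give a point $z\in[0,\tau h]^K$ that is admissible at scale $h^{(i)}$ for the $i$-th shift, simultaneously for $i=1,\dots,m$.

Let $W$ be the periodic extension of

$$\sum_{i=1}^ma\,(h^{(i)})^2\,F\!\left(\frac{t-z}{h^{(i)}}\right).$$

Since $9h^{(i+1)}<\tau h^{(i)}/16$, the terms have disjoint supports, all within $|t|<\pi$. Thus $W$ meets the requirements of Section 7.2 with $\rho=\kappa h^{(m)}$. In case (S), choose the traps in the $m$ cubes just described and global minimizers elsewhere. By Property 6, every shift in the list is misleading, with $\bar n=K(j+bm)$.

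Apply Property 7 to the uniform distribution on the list. For large $K$,

$$m\bar n\,(e/10)^K\le K(j+b)(e^2/10)^K<1.$$

The failure probability therefore exceeds $1-1/m$, so all $m$ runs fail. □

**Remark:** Assume (3) with $\theta$ fixed, and a local solver in case (D). Let $K$ be large, $\epsilon\le aK^{-6}$ and $KJ\le e^{\delta^2K/60}$. By Theorems 2 and 5, the shortest universal list has length $\Theta(\log(a/\epsilon))$.

## 8. Summary and Conclusions

For periodic objectives in many variables, αBB does not need convex subproblems. After a random shift, the global minimizer is in a typical position in each box that contains it, and there the quadratic term is large enough to absorb the error of a local solver. The fraction of the convexifying parameter that must be kept is exactly $7/9$ for arbitrary stationary points, and $(1+3s^2)/(3+3s^2)$ for descent from the point $c+s(h_1,\dots,h_K)$. Logarithmically many shifts restore a deterministic guarantee while keeping an exponential reduction in the worst-case number of iterations.

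The constants in Theorems 1 and 2 are conservative, and these theorems do not predict the success rates reported in [12] for $K=1$ and $K=3$. Whether the thresholds are lower for sums of pair potentials remains open.

## References

[1] C.S. Adjiman, S. Dallwig, C.A. Floudas and A. Neumaier, A Global Optimization Method, αBB, for General Twice-Differentiable Constrained NLPs – I. Theoretical Advances, *Comput. Chem. Eng.*, **22**, 1137, (1998).

[2] I.G. Akrotirianakis and C.A. Floudas, A New Class of Improved Convex Underestimators for Twice Continuously Differentiable Constrained NLPs, *J. Global Optim.*, **30**, 367, (2004).

[3] S. Arora, Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems, *J. ACM*, **45**, 753, (1998).

[4] A. Beck and M. Teboulle, A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems, *SIAM J. Imaging Sci.*, **2**, 183, (2009).

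[5] T.M. Chan, Approximate Nearest Neighbor Queries Revisited, *Discrete Comput. Geom.*, **20**, 359, (1998).

[6] N. Dym, Quasi Branch and Bound for Smooth Global Optimization, arXiv:2005.13728, (2020).

[7] M. Hladík, On the Efficient Gerschgorin Inclusion Usage in the Global Optimization αBB Method, arXiv:1307.2786, (2013).

[8] W. Hoeffding, Probability Inequalities for Sums of Bounded Random Variables, *J. Amer. Statist. Assoc.*, **58**, 13, (1963).

[9] A. Joffe, On a Set of Almost Deterministic k-Independent Random Variables, *Ann. Probab.*, **2**, 161, (1974).

[10] N. Kazazakis and C.S. Adjiman, Arbitrarily Tight αBB Underestimators of General Non-Linear Functions over Sub-Optimal Domains, *J. Global Optim.*, **71**, 815, (2018).

[11] K. Kumar and I. Bajaj, A Cubic Underestimator for Deterministic Global Optimization, arXiv:2610.33836, (2026).

[12] C.D. Maranas and C.A. Floudas, Global Minimum Potential Energy Conformations of Small Molecules, *J. Global Optim.*, **4**, 135, (1994).

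[13] R. Munos, Optimistic Optimization of a Deterministic Function without the Knowledge of Its Smoothness, *Advances in Neural Information Processing Systems*, **24**, (2011).

[14] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, (Wiley, 1983).

[15] L. Schuchman, Dither Signals and Their Effect on Quantization Noise, *IEEE Trans. Commun. Technol.*, **12**, 162, (1964).
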